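\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,times}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\pf}{\noindent\emph{Proof}. }
\newcommand{\mainpf}{\medskip\noindent\emph{Main Proof}. }
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{The Value of Auxiliary Measurements in Active Learning of\\ Convolved Multi-Output Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines what auxiliary measurements are worth, as the sampling budget grows, in active learning of a \emph{convolved multi-output Gaussian process} with Gaussian kernels on a convex body in $\R^d$. With one latent function, the noise-free field of any type determines the target phenomenon exactly. Nevertheless, if the types have distinct length scales, matching $N$ noisy target observations takes $N^{\Theta(\log\log N)}$ noisy auxiliary ones. We prove the sharp law: adding $N^{\beta_i\log\log N}$ observations of each auxiliary type $i$ multiplies the optimal mean squared error by $(1-\theta)_+^d+o(1)$, where $\theta$ is the value of an extremal problem involving only $\beta$ and the length scales. It has a closed form for two types, and for any number of isotropic types. In particular, polynomially many auxiliary observations give no first-order gain, and this remains true with several latent functions. We also find the limiting allocation made by the entropy criterion and by its greedy algorithm. In its unit-free form, this criterion divides the budget equally among all $M$ types, whatever their noise levels and correlations, and loses a factor of at least $M$ in mean squared error.
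\end{abstract}

\section{Introduction}
In environmental monitoring, the quantity of interest is often the hardest one to measure. A soil survey can record acidity more cheaply than a heavy metal concentration, and an ocean survey can record temperature more cheaply than plankton abundance. A sampling plan must then decide how much of its budget to spend on the \emph{target} phenomenon and how much on correlated \emph{auxiliary} phenomena.

Zhang, Hoang, Low, and Kankanhalli \cite{ZHLK} posed this as active learning of the \emph{convolved multi-output Gaussian process} (CMOGP) of \cite{AL}, in which each phenomenon is a Gaussian blur of a common latent function. They gave a greedy algorithm for an entropy criterion, a conditional approximation guarantee, and experiments in which auxiliary observations reduce the prediction error. They also bounded the gain from one auxiliary observation in terms of signal-to-noise ratios and cross-correlations. This leaves open how much the best possible use of auxiliary observations can reduce the error, and whether the entropy criterion divides the budget well.

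The CMOGP appears to be the most favorable model for auxiliary sampling. With one latent function, no phenomenon has an independent component, and any one field on any small ball determines all the others everywhere. One might therefore expect a cheap, accurate, highly correlated auxiliary type to replace the target at a constant, or at worst polynomial, exchange rate.

We show that this expectation is false and find the correct law. For the model of \cite{ZHLK} (Section~\ref{s:model}), we determine the optimal mean squared error as a function of the budgets of all types, with its leading constant in the whole range where auxiliary data have not yet taken over (Theorem~\ref{t:value}, Section~\ref{s:value}). The exchange rate is superpolynomial, and its exponent does not depend on the signal-to-noise ratios. The key step treats the length scales as complex variables, so that observations of an auxiliary type become zeros of an analytic function. We then determine the limiting allocation and error of the entropy criterion and its greedy algorithm, with no assumption on suppressor variables (Theorem~\ref{t:entropy}, Section~\ref{s:entropy}). The results are asymptotic; Section~\ref{s:disc} gives examples and states their limits.

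\section{Modeling Coexisting Phenomena on a Bounded Domain}\label{s:model}
\paragraph{CMOGP Regression.}
Let $D\subset\R^d$ be compact and convex with the origin in its interior $D^\circ$, and let $\lambda$ be the uniform probability measure on $D$. There are $M\ge2$ types, one of which is the target $t$. With $W$ denoting white noise on $\R^d$, the field of type $i$ is
\begin{equation}\label{e:model}
f_i\triangleq s_i\,\cN(\cdot\,|0,A_i)*W,\qquad s_i\ne0,\qquad A_i=\mathrm{diag}(a_{i1},\dots,a_{id})\succ0 .
\end{equation}
Thus $\mathrm{cov}[f_i(x),f_j(x')]=s_is_j\,\cN(x-x'|0,A_i+A_j)$. This is the covariance in \cite[Eq.~1]{ZHLK}, with $A_i=P_i^{-1}+\frac12P_0^{-1}$. We assume that the $A_i$ are distinct, since two types with the same $A_i$ are one field in different units.

Observing the tuple $\langle x,i\rangle$, $x\in D$, returns $f_i(x)$ plus independent Gaussian noise of variance $\sigma_i^2>0$. A \emph{design} $X$ is a finite multiset of tuples, and $Y_X$ is its vector of measurements. We identify its part $X_i$ of type $i$ with the counting measure of the locations. Define
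\[
v_X(x,i)\triangleq\frac{\mathrm{var}[f_i(x)|Y_X]}{\sigma_i^2},\qquad
\MSE(X)\triangleq\sigma_t^2\int_Dv_X(x,t)\,d\lambda(x).
\]
So $\MSE(X)$ is the expected squared error of the best predictor of $f_t$ at a uniformly random location. It does not depend on the measured values. Hence our lower bounds also apply to adaptive policies.

\paragraph{Several Latent Functions.}
Where stated, we also allow $f_i=\sum_{l=1}^Qs_{il}\,\cN(\cdot\,|0,A_{il})*W_l$ with independent white noises $W_l$ and diagonal $A_{il}\succ0$. We then assume only that no nontrivial linear combination of $f_1,\dots,f_M$ vanishes identically.

\paragraph{Asymptotic Scales.}
The domain and hyperparameters are fixed while $N\to\infty$. Put
\[
L\triangleq\log N,\qquad n\triangleq L/\log L,\qquad \kappa_N\triangleq n^d/d!\,.
\]
Let $\mu$ be the pluripotential equilibrium probability measure of $D$. On $D^\circ$ it has a positive continuous density $\omega$ with respect to $\lambda$ (Appendix~\ref{a:value}). Define
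\[
c_D\triangleq\Big(\int_D\sqrt\omega\,d\lambda\Big)^2\in(0,1].
\]
For a box, $\mu$ is a product of arcsine laws \cite{BT}, and $c_D=\big(\Gamma(3/4)^2/(2\Gamma(5/4)^2)\big)^d\approx0.914^d$.

\section{Value of Auxiliary Measurements}\label{s:value}
\paragraph{Exchange Exponent.}
Measure the mismatch between the length scales of type $i$ and those of the target by
\[
\zeta_i\triangleq\Big(\frac{a_{ir}-a_{tr}}{a_{ir}+a_{tr}}\Big)_{r=1}^d\in(-1,1)^d,\qquad q_i\triangleq\max_r|\zeta_{ir}| .
\]
The $\zeta_i$ are distinct and $\zeta_t=0$. For real $m\ge0$, a function \emph{vanishes to order $m$} at a point if all its derivatives of total order less than $m$ are zero there. For a polynomial $\Psi$, let $\|\Psi\|_\infty$ be its maximum modulus on the closed unit polydisc of $\mathbb C^d$.

\begin{definition}\label{d:theta}
For $\beta=(\beta_i)_{i\ne t}\in[0,\infty)^{M-1}$, the exchange exponent is
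\[
\theta(\beta)\triangleq\inf\ \ell^{-1}\log\|\Psi\|_\infty .
\]
The infimum is over real $\ell>0$ and real polynomials $\Psi$ with $\Psi(0)=1$ that vanish to order $\beta_i\ell$ at $\zeta_i$ for every $i\ne t$.
\end{definition}

\begin{proposition}\label{p:theta}
The function $\theta$ is nondecreasing, positively homogeneous, subadditive and continuous, and
\[
\max_{i\ne t}\beta_i\log(1/q_i)\ \le\ \theta(\beta)\ \le\ \sum_{i\ne t}\beta_i\log(1/q_i).
\]
The upper bound is an equality if the $\zeta_i$ lie on a line through the origin. This holds if $M=2$, if $d=1$, or if all kernels are isotropic.
\end{proposition}
Appendix~\ref{a:theta} contains the proof. The following is our main result.

\begin{theorem}[Exchange Law]\label{t:value}
Suppose that the budget of each auxiliary type $i$ is $N_i=N^{(\beta_i+o(1))\log\log N}$ with $\beta_i\in[0,\infty)$, and let $\theta=\theta(\beta)$. Let $\mathcal E_N$ be the least value of $\MSE(X)$ subject to $|X_t|\le N$ and $|X_i|\le N_i$ for $i\ne t$.
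\begin{enumerate}
\item[(a)] With $(\cdot)_+$ denoting the positive part,
\[
\mathcal E_N=\big((1-\theta)_+^d+o(1)\big)\,\frac{c_D\,\sigma_t^2\,\kappa_N}{N}.
\]
\item[(b)] If $\theta\ge1$, then $\mathcal E_N=N^{-\theta+o(1)}$. If target observations are forbidden, the least MSE is $N^{-\theta+o(1)}$ for every $\theta\ge0$.
\item[(c)] If $\beta=0$, then (a) holds with $\theta=0$ for any number of latent functions, and is attained without auxiliary observations.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{c:rate}
(a) For any number of latent functions, the least MSE of a design with $N$ observations in total is $(1+o(1))c_D\sigma_t^2\kappa_N/N$. Designs attaining this have $o(N)$ auxiliary observations.

(b) In model \eqref{e:model}, the least total number of auxiliary observations that alone achieve the optimal MSE of $N$ target observations is $N^{(1/\theta(\mathbf 1)+o(1))\log\log N}$, where $\mathbf 1=(1,\dots,1)$.
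\end{corollary}
Both are proved in Appendix~\ref{a:value}. Every polynomial auxiliary budget has $\beta=0$. So no fixed advantage in cost, noise or correlation makes an auxiliary type useful to first order.

\paragraph{Exploiting the Convolution Structure.}
A \emph{signal} $h=(h_1,\dots,h_M)$ is obtained by replacing $W$ in \eqref{e:model} by a real $u\in L^2(\R^d)$, and $\|h\|\triangleq\|u\|_2$. With several latent functions, $u\in L^2(\R^d)^Q$. The standard variational formula for the posterior variance is
\begin{equation}\label{e:var}
\sigma_i^2v_X(x,i)=\sup_{\|h\|_X\le1}h_i(x)^2,\qquad
\|h\|_X^2\triangleq\|h\|^2+\sum_{j=1}^M\sigma_j^{-2}\int h_j^2\,dX_j .
\end{equation}
We therefore need to know how large $h_t$ can be on $D$ when all the other components are tiny there.

Let $\cP_m$ be the space of real polynomials of degree less than $m$, and let $T_mg\in\cP_m$ be the Taylor polynomial of $g$ at the origin. For a polynomial $p$, put $[p]\triangleq\max_\alpha|\partial^\alpha p(0)|/\sqrt{\alpha!}$. Call a signal \emph{$(\beta,L)$-hidden} if $h_i$ vanishes to order $\beta_iL$ at the origin for every $i\neq t$.

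\begin{lemma}\label{l:hidden}
In model \eqref{e:model}, fix $\beta$ and $\eta>0$. There is a constant $C$ such that the following hold for all $L\ge1$.
\begin{enumerate}
\item[(a)] For every $m\ge1$ and $p\in\cP_m$, some $(\beta,L)$-hidden signal satisfies $T_mh_t=p$ and
\[
\|h\|\le C^m\,e^{(\theta(\beta)+\eta)L/2}\,[p].
\]
\item[(b)] Every $(\beta,L)$-hidden signal satisfies, for all multi-indices $\alpha$,
\[
|\partial^\alpha h_t(0)|\le C^{|\alpha|+1}\sqrt{\alpha!}\;e^{-(\theta(\beta)-\eta)L/2}\,\|h\| .
\]
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{a:hidden}. The lemma explains Theorem~\ref{t:value} as follows. The Taylor terms of degree $m$ of a field have prior variance about $m^{-m}$. So $N_i$ observations reveal $f_i$ up to degree about $\beta_iL$. By Lemma~\ref{l:hidden}, this multiplies the variance of the low-degree terms of $f_t$ by only $N^{-\theta}$. A target term of degree $k$ must still be estimated from the target data when $N^{-\theta}k^{-k}\gg1/N$, that is, when $k<(1-\theta)n$. There are about $(1-\theta)^d\kappa_N$ such terms.

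To make this precise, write $R_k\triangleq\dim\cP_k\sim k^d/d!$. For a finite measure $\nu$ on $D$, let
\[
B_k^\nu(x)\triangleq\sup\Big\{p(x)^2:\ p\in\cP_k,\ \int p^2d\nu\le1\Big\}.
\]
This reciprocal Christoffel function is the prediction variance of polynomial least squares with design $\nu$ and unit noise.

\begin{proposition}\label{p:poly}
Take the budgets of Theorem~\ref{t:value}; several latent functions are allowed if $\beta=0$, in which case $\theta=0$. Fix $b>0$ and let $k=\lfloor bn\rfloor+1$. The following hold uniformly over $x\in D$ and over designs within the budgets.
\begin{enumerate}
\item[(a)] We have $v_X(x,t)\ge(1-o(1))/(|X_t|+N^{\theta+o(1)})$. If $b<1-\theta$, then
\[
v_X(x,t)\ge(1-o(1))\,B_k^{X_t+(N/L)\lambda}(x).
\]
\item[(b)] Suppose that, for every $i\ne t$ with $\beta_i>0$,
\begin{equation}\label{e:spread}
\int p^2dX_i\ge\frac{N_i}2\int p^2d\lambda\qquad\text{for all }p\in\cP_{\lceil\beta_iL\rceil}.
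\end{equation}
Then $v_X(x,t)\le N^{-\theta+o(1)}$. If $b>1-\theta$, then also $v_X(x,t)\le(1+o(1))B_k^{X_t}(x)$.
\end{enumerate}
\end{proposition}
Appendix~\ref{a:poly} gives the proof. Taking $\beta=0$ and letting each type be the target in turn shows that the CMOGP posterior variances behave like those of $M$ unrelated polynomial regressions.

\section{Active Learning with the Entropy Criterion}\label{s:entropy}
The criterion of \cite{ZHLK} minimizes $H(Y_{V_t\setminus X_t}|Y_X)$, where $V_t$ is a finite set of candidate target tuples. For fixed $X$, as $V_t$ increases to a dense subset of $D$, the reduction $H(Y_{V_t})-H(Y_{V_t\setminus X_t}|Y_X)$ converges (Appendix~\ref{a:crit}) to
\begin{equation}\label{e:F}
F(X)\triangleq\Phi(X)+\Delta|X_t|,\qquad \Phi(X)\triangleq I(f_t;Y_X),\qquad \Delta=\tfrac12\log(2\pi e\sigma_t^2).
\end{equation}
In this limit, and with the exact covariance, their algorithm m-Greedy repeatedly adds a tuple that maximizes the increase of $F$.

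The constant $\Delta$ depends on the units of the target. We treat it as a free real parameter, so that $\Delta=0$ gives the unit-free mutual information criterion at any noise level. Define the set of favored types by
\[
\mathcal I\triangleq\{t\}\ \text{ if }\Delta>0,\qquad
\mathcal I\triangleq\{1,\dots,M\}\ \text{ if }\Delta=0,\qquad
\mathcal I\triangleq\{i:i\ne t\}\ \text{ if }\Delta<0 .
\]

\begin{theorem}[Equipartition]\label{t:entropy}
In model \eqref{e:model}, let $X^N$ be a maximizer of $F$ among designs of size $N$, or the first $N$ selections of m-Greedy.
\begin{enumerate}
\item[(a)] Types outside $\mathcal I$ receive $O(1)$ observations. For $i\in\mathcal I$, $X_i^N/N\to\mu/|\mathcal I|$ weakly.
\item[(b)] If $\Delta\ge0$, then $\MSE(X^N)=(1+o(1))\,|\mathcal I|\,\sigma_t^2\kappa_N/N$. If $\Delta<0$, then $\MSE(X^N)=N^{-o(1)}$.
\end{enumerate}
\end{theorem}
Appendix~\ref{a:entropy} contains the proof. Together with Corollary~\ref{c:rate}(a), it gives the following limits.
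\begin{center}
\begin{tabular}{lcc}
\hline
Criterion & Target's share of the budget & MSE relative to the optimum\\
\hline
Minimum MSE & $1$ & $1$\\
Entropy, $\Delta>0$ & $1$ & $1/c_D$\\
Mutual information, $\Delta=0$ & $1/M$ & $M/c_D$\\
Entropy, $\Delta<0$ & $0$ & $N^{1-o(1)}$\\
\hline
\end{tabular}
\end{center}
Maximizing information about the target thus gives an arbitrarily noisy auxiliary type the same limiting share as the target itself. Also, the noise level $(2\pi e)^{-1}$ appears in \cite{ZHLK} as a technical condition for monotonicity. Theorem~\ref{t:entropy} shows that for the target it is a sharp threshold, below which the error has no polynomial rate of decay.

\section{Examples and Discussion}\label{s:disc}
\paragraph{One Auxiliary Type.}
Let $d=M=2$ and $A_i=2A_t$, so that $q_i=1/3$. The two fields have correlation $0.94$ at a common location. Replacing $N$ target observations takes $N^{(1/\log3+o(1))\log\log N}$ auxiliary ones. The sharper auxiliary field $A_i=A_t/2$ has the same exponent, although the target is then just a blurred copy of it.

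\paragraph{Complementary and Redundant Types.}
Let $d=2$. Two auxiliary types with mismatches $(q,0)$ and $(-q,0)$ have $\theta(\mathbf 1)=2\log(1/q)$. Using both therefore reduces the required number of observations to about its square root. For mismatches $(q,0)$ and $(0,q)$, the polynomial $\Psi(z)=1-(z_1+z_2)/q$ gives $\theta(\mathbf 1)\le\log(1+2/q)$. For small $q$ the second type then adds little to the exponent. The collocated correlations with the target are the same in both cases, so they do not determine the value of a set of auxiliary types.

\paragraph{Scope.}
The results concern a fixed domain, known hyperparameters and the exact CMOGP rather than a sparse approximation. In Theorem~\ref{t:entropy}, the candidate grid is refined before the budget grows. We prove no rate for the $o(1)$ terms, and the iterated logarithms suggest very slow convergence. The results therefore do not conflict with the gains reported in \cite{ZHLK} at moderate budgets and with few target locations. They show that such relative gains must disappear when the target can be sampled freely and the budget grows.

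\section{Related Work}
Guarantees for active learning of Gaussian processes have mostly come from submodularity or its relaxations \cite{KSG,ZHLK}. Convergence bounds are known for target-directed sampling \cite{HSTAK} and for safe multi-output sampling \cite{LRZ}. They do not identify an exchange rate or a limiting allocation among types.

The closest work on the value of auxiliary data is that of Ashton and Sollich \cite{AS}. From approximate learning curves for random designs, they found multi-task learning of smooth functions to be asymptotically useless unless the tasks are fully correlated. Their covariance is separable, so that imperfect correlation gives the target an independent component. Theorem~\ref{t:value}(c) proves a statement of this kind for optimal designs, including models with no such component, and parts (a) and (b) locate where it ends in model \eqref{e:model}. Other comparisons of kriging and cokriging include \cite{Chai,ZC} and the finite-design bounds of \cite{CFW}. We know of no earlier form of the exchange law or of equipartition among types.

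Several ingredients are known. For one output, the degree $\log N/\log\log N$ is implicit in Widom's eigenvalue asymptotics \cite{Widom} and appears in Iwazaki's information gain bound \cite{Iwazaki}. Comparing smooth kernels with polynomials is familiar from flat limits \cite{DF}, and choosing a degree from the noise level is familiar from analytic extrapolation \cite{DT}. The spatial limits of optimal polynomial designs were studied in \cite{KS,BBLW}, and we use the theorem of \cite{BBWN}. Our Hermite expansion is a form of the Bargmann transform \cite{Bargmann}, and Definition~\ref{d:theta} is modeled on Lelong's multipole Green function \cite{Lelong}. The homothety argument in Appendix~\ref{a:value} is standard for Christoffel functions (see \cite{Prymak}), and the concavity argument in Appendix~\ref{a:entropy} follows the theory of sequential D-optimal design \cite{Wynn}.

\section{Conclusion}
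We have determined the asymptotic value of auxiliary measurements in the CMOGP with Gaussian kernels. It is governed by one exponent, which depends only on the budgets and on the mismatch of the length scales (Theorem~\ref{t:value}). The entropy criterion agrees with the optimal division of the budget only when it gives target observations a positive bonus; mutual information splits the budget equally (Theorem~\ref{t:entropy}). It remains open to find the exchange law for $\beta\ne0$ with several latent functions, and to treat domains that grow with the budget.

\begin{thebibliography}{99}\small
\bibitem{AL} M. A. \'Alvarez and N. D. Lawrence. Computationally efficient convolved multiple output Gaussian processes. \emph{JMLR} 12, 2011.
\bibitem{AS} S. R. F. Ashton and P. Sollich. Learning curves for multi-task Gaussian process regression. \emph{NIPS}, 2012. arXiv:1211.0439.
\bibitem{Bargmann} V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform. \emph{Comm. Pure Appl. Math.} 14, 1961.
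\bibitem{BT} E. Bedford and B. A. Taylor. The complex equilibrium measure of a symmetric convex set in $\R^n$. \emph{Trans. AMS} 294, 1986.
\bibitem{BBWN} R. Berman, S. Boucksom, and D. Witt Nystr\"om. Fekete points and convergence towards equilibrium measures on complex manifolds. \emph{Acta Math.} 207, 2011. arXiv:0907.2820.
\bibitem{BBLW} T. Bloom, L. Bos, N. Levenberg, and S. Waldron. On the convergence of optimal measures. \emph{Constr. Approx.} 32, 2010.
\bibitem{Chai} K. M. A. Chai. Generalization errors and learning curves for regression with multi-task Gaussian processes. \emph{NIPS}, 2009.
\bibitem{CFW} Z. Chen, J. Fan, and K. Wang. When is multivariate kriging worthwhile? Design geometry, parameter sharing and response coupling under heterotopic sampling. arXiv:2607.06832, 2026.
\bibitem{DT} L. Demanet and A. Townsend. Stable extrapolation of analytic functions. \emph{Found. Comput. Math.} 19, 2019.
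\bibitem{DF} T. A. Driscoll and B. Fornberg. Interpolation in the limit of increasingly flat radial basis functions. \emph{Comput. Math. Appl.} 43, 2002.
\bibitem{HSTAK} J. H\"ubotter, B. Sukhija, L. Treven, Y. As, and A. Krause. Transductive active learning: Theory and applications. \emph{NeurIPS}, 2024. arXiv:2402.15898.
\bibitem{Iwazaki} S. Iwazaki. Tighter regret lower bound for Gaussian process bandits with squared exponential kernel in hypersphere. \emph{ICML}, 2026. arXiv:2602.17940.
\bibitem{KS} J. Kiefer and W. J. Studden. Optimal designs for large degree polynomial regression. \emph{Ann. Statist.} 4, 1976.
\bibitem{KSG} A. Krause, A. Singh, and C. Guestrin. Near-optimal sensor placements in Gaussian processes: Theory, efficient algorithms and empirical studies. \emph{JMLR} 9, 2008.
\bibitem{Lelong} P. Lelong. Fonction de Green pluricomplexe et lemmes de Schwarz dans les espaces de Banach. \emph{J. Math. Pures Appl.} 68, 1989.
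\bibitem{LRZ} C.-Y. Li, B. Rakitsch, and C. Zimmer. Safe active learning for multi-output Gaussian processes. \emph{AISTATS}, 2022. arXiv:2203.14849.
\bibitem{Prymak} A. Prymak. Upper estimates of Christoffel function on convex domains. \emph{J. Math. Anal. Appl.} 455, 2017.
\bibitem{Widom} H. Widom. Asymptotic behavior of the eigenvalues of certain integral equations II. \emph{Arch. Rational Mech. Anal.} 17, 1964.
\bibitem{Wil} D. R. Wilhelmsen. A Markov inequality in several dimensions. \emph{J. Approx. Theory} 11, 1974.
\bibitem{Wynn} H. P. Wynn. The sequential generation of D-optimum experimental designs. \emph{Ann. Math. Statist.} 41, 1970.
\bibitem{ZC} H. Zhang and W. Cai. When doesn't cokriging outperform kriging? \emph{Statist. Sci.} 30, 2015. arXiv:1507.08403.
\bibitem{ZHLK} Y. Zhang, T. N. Hoang, K. H. Low, and M. Kankanhalli. Near-optimal active learning of multi-output Gaussian processes. \emph{AAAI}, 2016. arXiv:1511.06891.
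\end{thebibliography}

\appendix
\bigskip\noindent
In the appendices, $\|g\|_D\triangleq\max_D|g|$. The constant $C$ may change from line to line. It may depend on the model and on fixed parameters such as $\beta,b,\eta,\epsilon$, but not on $N$, $L$, a degree, a signal or a design.

\section{Proof of Proposition~\ref{p:theta}}\label{a:theta}
Monotonicity is immediate, and homogeneity follows by rescaling $\ell$. Suppose that $(\Psi,\ell)$ and $(\Psi',\ell')$ are admissible for $\beta$ and $\beta'$. Then $(\Psi^{\lceil K/\ell\rceil}\Psi'^{\lceil K/\ell'\rceil},K)$ is admissible for $\beta+\beta'$. Letting $K\to\infty$ proves subadditivity.

For $i\ne t$, choose $r$ with $|\zeta_{ir}|=q_i$. The polynomial
\[
\Psi(z)=\frac{1-z_r/\zeta_{ir}}{1-\zeta_{ir}z_r}\,\big(1-(\zeta_{ir}z_r)^K\big)
\]
equals $1$ at $0$, vanishes at $\zeta_i$, and has norm at most $(1+q_i^K)/q_i$. So $\theta$ is at most $\log(1/q_i)$ at the $i$th unit vector. Subadditivity and homogeneity give the upper bound. With monotonicity they also give $|\theta(\beta)-\theta(\beta')|\le\sum_i|\beta_i-\beta_i'|\log(1/q_i)$.

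Finally, suppose that $\zeta_i=z_iw$ for all $i$ in a set $S$ of auxiliary types, where $w\in\R^d$ and $\max_r|w_r|=1$. The $z_i$ are distinct and $|z_i|=q_i$. For admissible $(\Psi,\ell)$, the function $z\mapsto\Psi(zw)$ equals $1$ at $0$ and has a zero of multiplicity at least $\beta_i\ell$ at $z_i$. Jensen's formula gives $\log\|\Psi\|_\infty\ge\ell\sum_{i\in S}\beta_i\log(1/q_i)$. Taking $S$ to be a singleton proves the lower bound. Taking all auxiliary types proves the equality case. \eop

\section{Proof of Lemma~\ref{l:hidden}}\label{a:hidden}
We first prove three lemmas. The first holds for any number of latent functions.

\begin{lemma}\label{l:taylor}
Each $h_i$ is entire, and $|\partial^\alpha h_i(0)|\le C^{|\alpha|+1}\sqrt{\alpha!}\,\|h\|$. If an entire function $g$ satisfies $|\partial^\alpha g(0)|\le KC_0^{|\alpha|+1}\sqrt{\alpha!}$ for all $\alpha$, then $\|g-T_mg\|_D\le KC^{m+1}m^{-m/2}$ for all $m\ge0$, where $C$ depends only on $C_0$ and $D$. Here $T_0g=0$ and $0^0=1$.
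\end{lemma}
\pf By Plancherel's theorem,
\[
\|\partial^\alpha\cN(\cdot\,|0,A)\|_2^2=(2\pi)^{-d}\int\xi^{2\alpha}e^{-\xi^\top A\xi}d\xi\le C^{|\alpha|+1}\alpha!\,.
\]
The Cauchy--Schwarz inequality gives the derivative bound at every real point, so $h_i$ equals its Taylor series. For the last claim, sum the Taylor terms of degree $j\ge m$, using $\alpha!\ge j!/d^j$ for $|\alpha|=j$ and $j!\ge m!\,(j-m)!$. \eop

Now consider model \eqref{e:model}. Rescale the coordinates so that $A_t$ is the identity; this changes only constants. Expand $u=\sum_\alpha u_\alpha\psi_\alpha$ in the orthonormal Hermite functions, so that $\|h\|^2=\sum u_\alpha^2$. Define the power series
\begin{equation}\label{e:G}
G_\alpha(z)\triangleq\sum_{j\in\mathbb N^d}u_{\alpha+2j}\,\frac{\sqrt{(\alpha+2j)!}}{2^{|j|}j!}\,z^j,\qquad\text{which satisfy}\quad G_{\alpha+2j}=2^{|j|}\partial^jG_\alpha .
\end{equation}
We have $(2j)!\le4^{|j|}j!^2$ and $\binom{a+b}a\le(1+1/\epsilon)^a(1+\epsilon)^b$. Hence, for every $\epsilon>0$, the coefficient of $z^j$ in $G_\alpha$ has modulus at most
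\begin{equation}\label{e:coef}
\|h\|\,\sqrt{\alpha!}\,(1+1/\epsilon)^{|\alpha|/2}\,(1+\epsilon)^{|j|}.
\end{equation}
In particular, $G_\alpha$ is analytic in the open unit polydisc.

\begin{lemma}\label{l:disc}
Let $\varphi_i(x)\triangleq s_i\prod_r\pi^{-1/4}(1+a_{ir})^{-1/2}e^{-x_r^2/(2+2a_{ir})}$. Then
\[
\partial^\alpha(h_i/\varphi_i)(0)=G_\alpha(\zeta_i)\prod_r\Big(\frac{\sqrt2}{1+a_{ir}}\Big)^{\alpha_r}.
\]
Consequently, $h_i$ vanishes to order $m$ at $0$ if and only if $G_\alpha(\zeta_i)=0$ for all $|\alpha|<m$. Moreover, $\partial^\alpha(h_t/\varphi_t)(0)=2^{-|\alpha|/2}\sqrt{\alpha!}\,u_\alpha$.
\end{lemma}
\pf Both sides are continuous linear functions of $u$, by Lemma~\ref{l:taylor} and \eqref{e:coef}. So it suffices to treat Hermite functions. These are products over coordinates, so we may take $d=1$. Their generating function is
\[
\sum_k\psi_k(y)\frac{w^k}{\sqrt{k!}}=\pi^{-1/4}\exp\Big(-\frac{(y-\sqrt2w)^2}2+\frac{w^2}2\Big).
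\]
Its convolution with $\cN(\cdot\,|0,a)$ equals
\[
\pi^{-1/4}(1+a)^{-1/2}\,e^{-x^2/(2+2a)}\,\exp\Big(\frac{\sqrt2\,xw}{1+a}+\frac{a-1}{a+1}\,\frac{w^2}2\Big).
\]
Differentiate the last factor $\alpha$ times in $x$ at $0$ and compare the coefficients of $w^k$. \eop

Note that $|\partial^\alpha\varphi_t^{\pm1}(0)|\le C\sqrt{\alpha!}$ and $\sum_{\gamma\le\alpha}\binom\alpha\gamma\sqrt{\gamma!(\alpha-\gamma)!}\le2^{|\alpha|}\sqrt{\alpha!}$. By Leibniz's rule, multiplication by $\varphi_t^{\pm1}$ therefore preserves bounds of the form $|\partial^\alpha g(0)|\le KC^{|\alpha|+1}\sqrt{\alpha!}$, up to a change of $C$.

\begin{lemma}\label{l:schwarz}
Fix $\beta\ne0$ and $\eta>0$. There are $\epsilon,C>0$ with the following property. Let $\ell\ge1$, and let $G=\sum_jg_jz^j$ have real coefficients with $|g_j|\le(1+\epsilon)^{|j|}$. If $G$ vanishes to order $\beta_i\ell$ at each $\zeta_i$, $i\ne t$, then $|G(0)|\le Ce^{-(\theta(\beta)-\eta)\ell}$.
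\end{lemma}
\pf We turn $G$ into a polynomial admissible in Definition~\ref{d:theta}. Fix $\max_iq_i<\rho_1<\rho_2<1$ and require $(1+\epsilon)\rho_1\le\rho_2$. Let $k=\lceil\ell\max_i\beta_i\rceil$. For a positive integer $K$ to be chosen, put $E=G-T_{Kk}G$. On the polydisc of radius $\rho_1$,
\[
|E|\le(1-\sqrt{\rho_2})^{-d}\rho_2^{Kk/2}.
\]
Choose real polynomials $\Lambda_i$ with $\Lambda_i(\zeta_i)=1$ and $\Lambda_i(\zeta_j)=0$ for $j\ne i$, including $j=t$. Let $T_k^{(i)}$ denote the Taylor polynomial of degree less than $k$ at $\zeta_i$, and set
\[
S\triangleq\sum_{i\ne t}\Lambda_i^k\;T_k^{(i)}\big(E\Lambda_i^{-k}\big).
\]
Then $S(0)=0$, and $S-E$ vanishes to order $k$ at each $\zeta_i$, $i\ne t$. Apply Cauchy's estimates on small fixed polydiscs about the $\zeta_i$ on which $|\Lambda_i|\ge1/2$. They give $\|S\|_\infty\le C_1^k\rho_2^{Kk/2}$, where $C_1$ is independent of $K$ and $\epsilon$. Fix $K$ so that $C_1\rho_2^{K/2}\le1$.

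The real polynomial $P=T_{Kk}G+S=G+(S-E)$ vanishes to order $\beta_i\ell$ at $\zeta_i$, and $P(0)=G(0)$. For small enough $\epsilon$,
\[
\|P\|_\infty\le1+(Kk)^d(1+\epsilon)^{Kk}\le Ce^{\eta\ell}.
\]
If $G(0)\ne0$, then $(P/G(0),\ell)$ is admissible, so $e^{\theta(\beta)\ell}\le\|P\|_\infty/|G(0)|$. \eop

\mainpf \emph{Part (a).} Assume $[p]=1$. By Lemma~\ref{l:disc} and the remark after it, the condition $T_mh_t=p$ prescribes the coefficients $u_\alpha$ with $|\alpha|<m$, and the prescribed values have modulus at most $C^m$. For $\alpha\in\{0,1\}^d$, let $J_\alpha$ be the polynomial formed by the terms of \eqref{e:G} with $|\alpha+2j|<m$, using these values. For such $\alpha$,
\begin{equation}\label{e:weights}
(2|j|+1)^{-d}\le\frac{(\alpha+2j)!}{4^{|j|}j!^2}\le(2|j|+1)^d ,
\end{equation}
so $\|J_\alpha\|_\infty\le C^m$.

Fix an admissible pair $(\Psi,\ell)$ with $\log\|\Psi\|_\infty\le(\theta(\beta)+\eta/3)\ell$. Fix $\rho\in(0,1)$ such that $|1/\Psi|\le e^{\eta\ell/3}$ on the closed polydisc of radius $\rho$. With $K=\lceil L/(2\ell)\rceil$, prescribe
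\[
G_\alpha\triangleq\Psi^K\,T_m\big(J_\alpha\Psi^{-K}\big),\qquad\alpha\in\{0,1\}^d .
\]
Every multi-index is uniquely of the form $\alpha+2j$ with $\alpha\in\{0,1\}^d$. So these $2^d$ real polynomials define, through \eqref{e:G}, a finite Hermite sum $u$ and hence a signal $h$.

Since $G_\alpha-J_\alpha$ vanishes to order $m$ at $0$, we have $T_mh_t=p$. Each $G_\alpha$ vanishes to order $\beta_iL/2$ at $\zeta_i$. Hence $G_{\alpha+2j}(\zeta_i)=0$ whenever $|\alpha+2j|<\beta_iL$, and $h$ is hidden by Lemma~\ref{l:disc}. Cauchy's estimates on the polydisc of radius $\rho$ give
\[
\|G_\alpha\|_\infty\le\|\Psi\|_\infty^K\,m^d\rho^{-m}\,\|J_\alpha\|_\infty\,e^{K\eta\ell/3}\le C^me^{(\theta(\beta)+2\eta/3)L/2}.
\]
The degree of $G_\alpha$ is $O(L+m)$. Parseval's identity on the torus and \eqref{e:weights} give $\|h\|\le C(L+m)^{d/2}\max_{\alpha\in\{0,1\}^d}\|G_\alpha\|_\infty$. This proves (a). The argument also covers a model with a single type, with $\Psi=1$.

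\emph{Part (b).} The case $\beta=0$ follows from Lemma~\ref{l:taylor}. Otherwise let $\beta_*$ be the least positive $\beta_i$. Fix any $\alpha$ and put $\ell=(L-|\alpha|/\beta_*)/2$. We claim that
\begin{equation}\label{e:ua}
|u_\alpha|\le C^{|\alpha|+1}e^{-(\theta(\beta)-\eta)L/2}\|h\| .
\end{equation}
If $\ell<1$, then $L\le2+|\alpha|/\beta_*$, and \eqref{e:ua} follows from $|u_\alpha|\le\|h\|$. Let $\ell\ge1$. By \eqref{e:G} and Lemma~\ref{l:disc}, $\partial^jG_\alpha(\zeta_i)=0$ whenever $|j|<(\beta_iL-|\alpha|)/2$. Thus $G_\alpha$ vanishes to order $\beta_i\ell$ at $\zeta_i$. By \eqref{e:coef}, Lemma~\ref{l:schwarz} applies to $G_\alpha$ divided by $\|h\|\sqrt{\alpha!}(1+1/\epsilon)^{|\alpha|/2}$. Since $G_\alpha(0)=\sqrt{\alpha!}\,u_\alpha$, this proves \eqref{e:ua}. Part (b) follows from the last identity of Lemma~\ref{l:disc} on multiplying by $\varphi_t$. \eop

\section{Proof of Proposition~\ref{p:poly}}\label{a:poly}
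We need an interpolation lemma for all types at once.

\begin{lemma}\label{l:interp}
For any number of latent functions, any $m\ge1$ and any $p_1,\dots,p_M\in\cP_m$, some signal satisfies $T_mh_i=p_i$ for all $i$ and $\|h\|\le C^m\max_i[p_i]$.
\end{lemma}
\pf For one latent function, apply Lemma~\ref{l:hidden}(a) with $\beta=\mathbf 1$ and $L=m$, taking each type as the target in turn, and add the results.

In general, form the matrix whose rows are indexed by $i$, whose columns are indexed by the distinct pairs $(l,A)$ with $A\in\{A_{1l},\dots,A_{Ml}\}$, and whose entries are $s_{il}\mathbf 1\{A_{il}=A\}$. A linear relation among its rows would be a linear relation among the $f_i$. So it has a right inverse. This gives $p_{l,A}\in\cP_m$ with $\sum_ls_{il}p_{l,A_{il}}=p_i$ and $[p_{l,A}]\le C\max_i[p_i]$. For each $l$, the first case provides $u_l$ with $T_m(\cN(\cdot\,|0,A)*u_l)=p_{l,A}$ for all these $A$, with the required norm. \eop

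For $p=\sum p_\alpha x^\alpha\in\cP_k$, we also use the standard inequalities
\begin{equation}\label{e:poly}
\|p\|_D^2\le Ck^{2d}\int p^2d\lambda,\qquad |p_\alpha|\le C^k\|p\|_D .
\end{equation}
For the first, Markov's inequality on a convex body \cite{Wil} states that $\|\nabla p\|_D\le Ck^2\|p\|_D$. So $|p|\ge\|p\|_D/2$ on a copy of $D$ shrunk by a factor of order $k^{-2}$ about a maximum point. For the second, expand $p$ in tensor Chebyshev polynomials on a cube in $D$ centered at $0$.

Finally, if $m=(c+o(1))n$, then $m^m=N^{c+o(1)}$ and $C^m=N^{o(1)}$. If $m=(c+o(1))L$, then $m^m=e^{(c+o(1))L\log L}$ and $C^m=e^{o(L\log L)}$. Recall that $N_i=e^{(\beta_i+o(1))L\log L}$.

\mainpf \emph{Part (a).} Fix $\eta>0$, and allow $b=0$ for the moment. We claim that, for large $N$, every $p\in\cP_k$ with $\int p^2d\lambda=1$ has a signal with
\begin{equation}\label{e:witness}
\|h\|^2\le N^{b+\theta+\eta},\qquad\|h_t-p\|_D\le N^{-2},\qquad N_i\|h_i\|_D^2\le1\quad(i\ne t).
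\end{equation}
By \eqref{e:poly}, $[p]^2\le C^kk^k=N^{b+o(1)}$. In model \eqref{e:model}, choose $\epsilon>0$ with $\theta(\beta+\epsilon\mathbf 1)\le\theta+\eta/3$. Apply Lemma~\ref{l:hidden}(a) with $\beta+\epsilon\mathbf 1$, with $\eta/3$, and with $m=\lceil(b+\theta+\eta+5)n\rceil$. This gives the first inequality. Lemma~\ref{l:taylor} then gives
\[
\|h_t-p\|_D^2\le N^{-5+o(1)},\qquad\|h_i\|_D^2\le e^{-(\beta_i+\epsilon+o(1))L\log L},
\]
and the other two follow. With several latent functions and $\beta=0$, use Lemma~\ref{l:interp} instead, with $p_t=p$, $p_i=0$ for $i\ne t$, and $m=\lceil\epsilon L\rceil$. For small $\epsilon$ we have $C^{2m}\le N^{\eta/2}$. All squared Taylor remainders are at most $e^{-(\epsilon+o(1))L\log L}$, so \eqref{e:witness} holds again.

Since $|X_t|\le N$ and $\|p\|_D\le Ck^d$, \eqref{e:witness} implies
\begin{equation}\label{e:energy}
\sigma_t^2\|h\|_X^2\le\int p^2dX_t+CN^{b+\theta+\eta}.
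\end{equation}
Take $b=0$ and $p=1$. By \eqref{e:var}, and since $\eta$ is arbitrary, the first assertion follows.

Now let $b<1-\theta$, and choose $\eta$ with $b+\theta+\eta<1$. Put $\nu=X_t+(N/L)\lambda$. For large $N$, the right side of \eqref{e:energy} is at most $\int p^2d\nu$. Choose $p$ to maximize $p(x)^2/\int p^2d\nu$, scaled so that $\int p^2d\lambda=1$. Constant polynomials show that $B_k^\nu(x)\ge1/(2N)$. Hence $p(x)^2=B_k^\nu(x)\int p^2d\nu\ge1/(2L)$, and so $h_t(x)=(1+o(1))p(x)$. Now \eqref{e:var} gives $v_X(x,t)\ge(1-o(1))B_k^\nu(x)$.

\emph{Part (b).} Let $\|h\|_X\le1$ and fix $\eta>0$. We claim that, for large $N$,
\begin{equation}\label{e:deriv}
|\partial^\alpha h_t(0)|\le C^{|\alpha|+1}\sqrt{\alpha!}\,N^{-(\theta-\eta)/2}\qquad\text{for all }\alpha .
\end{equation}
For $\beta=0$ this follows from Lemma~\ref{l:taylor}. Otherwise, consider $i$ with $\beta_i>0$, and put $m_i=\lceil\beta_iL\rceil$ and $p_i=T_{m_i}h_i$. By \eqref{e:spread},
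\[
\frac{N_i}2\int p_i^2d\lambda\le\int p_i^2dX_i\le2\sigma_i^2+2N_i\|h_i-p_i\|_D^2 .
\]
Lemma~\ref{l:taylor} and \eqref{e:poly} give $\|p_i\|_D^2\le e^{-(\beta_i+o(1))L\log L}$. Choose $\epsilon\in(0,1)$ with $\epsilon\theta\le\eta/2$, and put $m_i'=\lceil(1-\epsilon)\beta_iL\rceil$. By \eqref{e:poly},
\[
[T_{m_i'}h_i]^2\le C^{m_i}(m_i')^{m_i'}\|p_i\|_D^2\le e^{-(\epsilon\beta_i+o(1))L\log L}.
\]
This decays faster than every power of $N$. Apply Lemma~\ref{l:interp} with $m=\max_im_i'=O(L)$, prescribing $T_{m_i'}h_i$ for these types and zero for the others. Its factor $C^m$ is only a power of $N$. We obtain a signal $g$ with $\|g\|\le N^{-\theta}$ such that $h-g$ is $((1-\epsilon)\beta,L)$-hidden. Apply Lemma~\ref{l:hidden}(b), with $\eta/2$, to $h-g$, and Lemma~\ref{l:taylor} to $g$. Since $\theta((1-\epsilon)\beta)\ge\theta-\eta/2$, this proves \eqref{e:deriv}.

By \eqref{e:deriv} and Lemma~\ref{l:taylor} with $m=0$, we have $\|h_t\|_D^2\le CN^{-\theta+\eta}$. This gives the first assertion. If $b>1-\theta$, choose $\eta<b+\theta-1$ and put $p=T_kh_t$. Then
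\[
\delta\triangleq\|h_t-p\|_D\le N^{-(b+\theta-\eta)/2+o(1)}=o(N^{-1/2}).
\]
Also $(\int p^2dX_t)^{1/2}\le\sigma_t+\sqrt N\delta$ and $B_k^{X_t}(x)\ge1/N$. Therefore
\[
|h_t(x)|\le|p(x)|+\delta\le B_k^{X_t}(x)^{1/2}\big(\sigma_t+2\sqrt N\delta\big),
\]
and \eqref{e:var} finishes the proof. \eop

\section{Proofs of Theorem~\ref{t:value} and Corollary~\ref{c:rate}}\label{a:value}
If $\nu$ defines an inner product on $\cP_k$, then $B_k^\nu$ is the sum of squares of an orthonormal basis and $\int B_k^\nu d\nu=R_k$. In general this integral is the rank of the Gram matrix, so it is at most $R_k$. We use the following case of \cite[Theorem C]{BBWN}.

\medskip\noindent\textbf{Fact.} \emph{If measures $\nu_k$ on $D$ satisfy $\nu_k(D)\,\|B_k^{\nu_k}\|_D=e^{o(k)}$, then $B_k^{\nu_k}\nu_k/R_k\to\mu$ weakly.}

\medskip\noindent
Indeed, after normalizing $\nu_k$, the unit balls of the $L^2(\nu_k)$ norm and the sup norm on polynomials have volume ratio $e^{o(kR_k)}$, which is the hypothesis of that theorem. The Fact also applies along subsequences, by inserting $\lambda$ at the missing indices and using \eqref{e:poly}.

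\begin{lemma}\label{l:density}
The functions $B_k^\lambda/R_k$ converge locally uniformly on $D^\circ$ to a positive continuous function $\omega$, and $\mu=\omega\lambda$ on $D^\circ$.
\end{lemma}
\pf Suppose that $D$ contains the closed ball of radius $\rho$ about $x$, and let $y\in D$. Put $\epsilon=|x-y|/(\rho+|x-y|)$. Then $x=(1-\epsilon)y+\epsilon z$ for some $z$ in that ball. The map $w\mapsto(1-\epsilon)w+\epsilon z$ sends $D$ into $D$ and $y$ to $x$. Composing polynomials with it gives
\[
B_k^\lambda(x)\le(1+|x-y|/\rho)^d\,B_k^\lambda(y).
\]
So the functions $\log(B_k^\lambda/R_k)$ are locally equicontinuous. They are locally bounded above because $\int B_k^\lambda d\lambda=R_k$.

For a lower bound, let $j$ be the largest odd integer not exceeding $k/d$. The polynomial $g(s)=\sin(j\arcsin s)/s$ has $g(0)=j$ and $|g(s)|\le\min(j,1/|s|)$ on $[-1,1]$, so $\int_{-1}^1g^2\le4j$. Testing with $y\mapsto\prod_rg((y_r-x_r)/\mathrm{diam}\,D)$ gives $B_k^\lambda(x)\ge k^d/C$.

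By the Arzel\`a--Ascoli theorem, every subsequence of $B_k^\lambda/R_k$ has a positive continuous locally uniform limit point. The Fact identifies it as the density of $\mu$ on $D^\circ$. \eop

\begin{lemma}\label{l:design}
Write $\mathcal J_k(\nu)\triangleq R_k^{-1}\int B_k^\nu d\lambda$.
\begin{enumerate}
\item[(a)] Let each $\nu_k$ dominate a positive multiple of $\lambda$. If $\limsup\nu_k(D)\le1$, then $\liminf\mathcal J_k(\nu_k)\ge c_D$. If $\nu_k\to\mu/J$ weakly for some $J>0$, then $\liminf\mathcal J_k(\nu_k)\ge J$.
\item[(b)] For every $\epsilon>0$, some probability measure $\nu$ has $\limsup\mathcal J_k(\nu)\le c_D+\epsilon$.
\item[(c)] For every probability measure $\nu$ on $D$ and $N>R_{2k}$, some multiset $S$ of at most $N$ locations satisfies $\int p^2dS\ge(N-R_{2k})\int p^2d\nu$ for all $p\in\cP_k$.
\end{enumerate}
\end{lemma}
\pf (a) Passing to a subsequence, assume that $\nu_k\to\nu$ weakly and that $\mathcal J_k(\nu_k)$ tends to a finite limit $\mathcal J$. Let $\chi$ be smooth with compact support in $D^\circ$, and put $j=\lfloor\sqrt k\rfloor$. By Jackson's theorem on a cube containing $D$, there are polynomials $\chi_k$ of degree at most $j$ for which $\|\chi_k-\chi\|_D$ decays faster than every power of $k$.

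Let $(e_a)$ be an orthonormal basis of $\cP_{k-j}$ in $L^2(\lambda)$, and $(g_c)$ one of $\cP_k$ in $L^2(\nu_k)$. Since $\chi_ke_a\in\cP_k$,
\[
\Big(\int\chi_kB_{k-j}^\lambda d\lambda\Big)^2
=\Big(\sum_{a,c}\langle\chi_ke_a,g_c\rangle_{\nu_k}\langle g_c,e_a\rangle_\lambda\Big)^2
\le\int\chi_k^2B_{k-j}^\lambda d\nu_k\int B_k^{\nu_k}d\lambda .
\]
The last step uses the inequalities of Cauchy--Schwarz and Bessel. By \eqref{e:poly} and Lemma~\ref{l:density}, $\chi_kB_{k-j}^\lambda/R_k\to\chi\omega$ and $\chi_k^2B_{k-j}^\lambda/R_k\to\chi^2\omega$ uniformly on $D$. Hence
\[
\Big(\int\chi\omega\,d\lambda\Big)^2\le\mathcal J\int\chi^2\omega\,d\nu .
\]
By uniform approximation this holds for all continuous $\chi$ with compact support in $D^\circ$. Let $\chi_0$ be such a function with values in $[0,1]$, and let it increase to $1$ on $D^\circ$. Taking $\chi=\chi_0/\sqrt\omega$ proves the first claim. Taking $\chi=\chi_0/\omega$ proves the second.

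(b) Let $w=\chi_0\sqrt\omega+K(1-\chi_0)$ with $K>0$. This function is positive and continuous on $D$. Put $\nu=w\lambda/\int w\,d\lambda$. By \eqref{e:poly} and the Fact, $\mathcal J_k(\nu)\to\int w\,d\lambda\int w^{-1}d\mu$. Convexity of $s\mapsto1/s$ gives $\int w^{-1}d\mu\le\sqrt{c_D}+1/K$. For fixed $K$, $\int w\,d\lambda\to\sqrt{c_D}$ as $\chi_0\uparrow1$. Choose $K$ large and then choose $\chi_0$.

(c) By Carath\'eodory's theorem, a probability measure with at most $R_{2k}$ atoms has the same integrals as $\nu$ on $\cP_{2k}$. Multiply its weights by $N-R_{2k}$ and round them up. \eop

\mainpf Let $k=\lfloor bn\rfloor+1$, so that $R_k\sim b^d\kappa_N$.

Suppose $0<b<1-\theta$. For any designs within the budgets, Proposition~\ref{p:poly}(a) and Lemma~\ref{l:design}(a) give
\begin{equation}\label{e:lower}
\MSE(X)\ge(1-o(1))\frac{\sigma_t^2R_k}{N}\,\mathcal J_k\Big(\frac{X_t}N+\frac\lambda L\Big)\ge(b^d-o(1))\frac{c_D\sigma_t^2\kappa_N}N .
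\end{equation}
Letting $b\uparrow1-\theta$ proves the lower bound in (a). That bound is trivial when $\theta\ge1$.

Suppose $b>(1-\theta)_+$. For each $i$ with $\beta_i>0$, Lemma~\ref{l:design}(c) applied to $\lambda$ provides $X_i$ satisfying \eqref{e:spread}, because $R_{2\lceil\beta_iL\rceil}=o(N_i)$. Leave the other auxiliary types unobserved. Obtain $X_t$ by applying Lemma~\ref{l:design}(c) to the measure in Lemma~\ref{l:design}(b). Proposition~\ref{p:poly}(b) gives
\[
\MSE(X)\le(b^d+o(1))\,(c_D+\epsilon)\,\sigma_t^2\kappa_N/N .
\]
Letting $b\downarrow(1-\theta)_+$ and $\epsilon\downarrow0$ proves (a). For $\beta=0$ these arguments allow several latent functions and use no auxiliary observations, which proves (c). Part (b) follows from the first assertions of Proposition~\ref{p:poly}(a) and (b), with the same auxiliary designs.

For Corollary~\ref{c:rate}(a), take $N_i=N$ in Theorem~\ref{t:value}(c). If $|X_t|\le(1-\epsilon)N$, apply that theorem with target budget $\lfloor(1-\epsilon)N\rfloor$. The MSE then exceeds the optimum by a factor of at least $1/(1-\epsilon)-o(1)$.

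For Corollary~\ref{c:rate}(b), consider a total auxiliary budget $N'=\lfloor N^{b\log\log N}\rfloor$. Giving each type $\lfloor N'/M\rfloor$ observations and giving each type $N'$ both correspond to $\beta=b\mathbf 1$. So the least MSE is $N^{-b\theta(\mathbf 1)+o(1)}$. The optimum for $N$ target observations is $N^{-1+o(1)}$, and the threshold is therefore $b=1/\theta(\mathbf 1)$. \eop

\section{Derivation of Criterion \eqref{e:F}}\label{a:crit}
If a signal has $h_t=0$ on $D$, then $h_t=0$ everywhere by analyticity. Hence $u=0$, because the Fourier transform of a Gaussian has no zeros. The kernels centered in $D$ therefore span a dense subspace of $L^2(\R^d)$, so $f_t|_D$ determines $W$ and every $f_i$. It follows that
\[
H(Y_X)=\Phi(X)+\sum_i\tfrac12|X_i|\log(2\pi e\sigma_i^2).
\]
Let $X_{-t}$ be the auxiliary part of $X$. The chain rule gives
\[
H(Y_{V_t})-H(Y_{V_t\setminus X_t}|Y_X)=H(Y_X)-H(Y_{X_{-t}}|Y_{V_t}).
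\]
The increments of the right side are the greedy scores of \cite{ZHLK}. As $V_t\supseteq X_t$ increases to a dense set, local averages of $Y_{V_t}$ recover $f_t|_D$ in mean square. So the last term tends to the entropy of the auxiliary noise, which gives \eqref{e:F}.

\section{Proof of Theorem~\ref{t:entropy}}\label{a:entropy}
For a tuple $z=\langle x,i\rangle$, let $\phi_z=s_i\,\cN(x-\cdot\,|0,A_i)/\sigma_i\in L^2(\R^d)$. Put $K_X=\mathrm{Id}+\sum_{z\in X}\phi_z\otimes\phi_z$. Then $2\Phi(X)=\log\det K_X$ and $v_X(z)=\langle\phi_z,K_X^{-1}\phi_z\rangle$. The determinant lemma and concavity of $\log\det$ give
\begin{gather}
2\Phi(X+z)-2\Phi(X)=\log(1+v_X(z))=-\log(1-v_{X+z}(z)),\label{e:inc}\\
2\Phi(X')-2\Phi(X)\le\sum_{z\in X'}v_X(z)-\sum_{z\in X}v_X(z).\label{e:conc}
\end{gather}
Also, $v_X$ decreases as $X$ grows.

\begin{lemma}\label{l:lev}
Uniformly over designs of size $N$, and for each type $i$,
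\[
(1-o(1))\kappa_N-\frac NL\max_{x\in D}v_X(x,i)\ \le\ \int v_X(x,i)\,dX_i(x)\ \le\ (1+o(1))\kappa_N .
\]
\end{lemma}
\pf Apply Proposition~\ref{p:poly} with $\beta=0$ and with $i$ as the target. Integrate part (a) against $X_i+(N/L)\lambda$ and part (b) against $X_i$. Then let $b\to1$. \eop

\mainpf Write $J=|\mathcal I|$.

\emph{Step 1: Types outside $\mathcal I$.} By Lemma~\ref{l:lev} and \eqref{e:inc}, every design of size $N$ has a tuple whose removal lowers $\Phi$ by $O(\kappa_N/N)$. Hence $\max_{|X|=N}\Phi(X)=o(N)$.

Let $Z$ be the part of $X^N$ with types outside $\mathcal I$. It is empty if $\Delta=0$, so suppose $\Delta\ne0$. For a maximizer, removing any $z\in Z$ lowers $\Phi$ by at least $|\Delta|$; otherwise replacing $z$ by a tuple of a favored type would increase $F$. For m-Greedy, each $z\in Z$ raised $\Phi$ by at least $|\Delta|$ when it was selected. In both cases, monotonicity of $v_X$ gives $\Phi(Z)\ge|\Delta||Z|$. Thus $|Z|=O(1)$.

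Let $\bar v_N$ be the maximum of $v_{X^N}$ over tuples of favored types. Steps 2 and 3 show that
\begin{equation}\label{e:max}
\bar v_N\le(1+o(1))\,J\kappa_N/N .
\end{equation}

\emph{Step 2: Maximizers.} Add a tuple attaining $\bar v_N$ to $X^N$, and call the result $X'$. By Lemma~\ref{l:lev} and Step 1, some $z\in X'$ of a favored type has $v_{X'}(z)\le(1+o(1))J\kappa_N/N$. Exchanging favored tuples leaves $\Delta|X_t|$ unchanged, so $\Phi(X'-z)\le\Phi(X^N)$. By \eqref{e:inc}, $\log(1+\bar v_N)\le-\log(1-v_{X'}(z))$, which proves \eqref{e:max}.

\emph{Step 3: m-Greedy.} For large $N$, the multiset $Z$ is fixed and the next selection attains $\bar v_N$. Let $\gamma_N$ be the maximum of $\Phi$ over designs of size $N$ whose part outside $\mathcal I$ is $Z$. Put $g_N=\gamma_N-\Phi(X^N)$, so that $0\le g_N=o(N)$. Removing a favored tuple as in Step 2 gives
\begin{equation}\label{e:gamma}
\gamma_{N+1}-\gamma_N\le(1+o(1))\,J\kappa_N/(2N).
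\end{equation}
Apply \eqref{e:conc} to $X^N$ and a design attaining $\gamma_N$. The terms from $Z$ cancel, and Lemma~\ref{l:lev} gives
\[
2g_N\le(1+J/L)\,N\bar v_N-(1-o(1))J\kappa_N .
\]
Thus $\bar v_N\ge(1-o(1))(2g_N+J\kappa_N)/N$, and the right side tends to zero. By \eqref{e:inc} and \eqref{e:gamma}, for every $\epsilon>0$ and all large $N$,
\[
g_{N+1}\le\Big(1-\frac1{2N}\Big)g_N+\frac{\epsilon\kappa_N}{2N}.
\]
Since $\kappa_N$ is eventually increasing, $g_{N+1}-\epsilon\kappa_{N+1}\le(1-\frac1{2N})(g_N-\epsilon\kappa_N)$. So $g_N\le\epsilon\kappa_N+O(1)$, and hence $g_N=o(\kappa_N)$.

Now put $N'=\lfloor(1-\epsilon)N\rfloor$. The sequence $\bar v_N$ is nonincreasing, so
\[
\frac{N-N'}2\log(1+\bar v_N)\le\Phi(X^N)-\Phi(X^{N'})\le\gamma_N-\gamma_{N'}+g_{N'}\le(N-N')\frac{J\kappa_N}{2N'}+o(\kappa_N).
\]
Letting $N\to\infty$ and then $\epsilon\to0$ proves \eqref{e:max}.

\emph{Step 4: The allocation.} Fix $i\in\mathcal I$ and $b\in(0,1)$. Put $k=\lfloor bn\rfloor+1$ and $\nu_{N}=X_i^N/N+\lambda/L$. Proposition~\ref{p:poly}(a), with $\beta=0$ and $i$ as the target, and \eqref{e:max} give
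\[
B_k^{\nu_N}/R_k\le(1+o(1))\,Jb^{-d}\qquad\text{on }D .
\]
So the Fact applies, and $B_k^{\nu_N}\nu_N/R_k\to\mu$. Every weak limit point $\bar\nu_i$ of $X_i^N/N$ therefore satisfies $\mu\le Jb^{-d}\bar\nu_i$. Letting $b\uparrow1$ gives $\bar\nu_i\ge\mu/J$. Along a common convergent subsequence, the $J$ measures $\bar\nu_i$ have total mass one. Hence each equals $\mu/J$, which proves (a).

\emph{Step 5: The error.} If $\Delta\ge0$, then $t\in\mathcal I$, and \eqref{e:max} gives the upper bound in (b). The first inequality of \eqref{e:lower} and the second claim of Lemma~\ref{l:design}(a) give the matching lower bound as $b\uparrow1$. If $\Delta<0$, then $|X_t^N|=O(1)$, and the first assertion of Proposition~\ref{p:poly}(a) gives $\MSE(X^N)\ge N^{-o(1)}$. The MSE never exceeds the prior variance, which completes the proof. \eop

\end{document}
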